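# THE REACH OF ITERATIVE HESSIAN TRANSFORMATION UNDER NORMAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

Iterative Hessian transformation (IHT) produces vectors in the central mean subspace (CMS), and it is usually assumed that they span it. We determine how much of this assumption can be proved, at the population level, for normal predictors. Fix any mean function that is integrable under every nonsingular normal law, and let $k$ be the dimension of its CMS. For almost every predictor mean and covariance matrix, IHT spans the same subspace as ordinary least squares and principal Hessian directions combined, and finds at least $\min(k,3)$ directions. The number three cannot be improved: there are regressions with $k$ arbitrarily large in which IHT finds at most three directions under every elliptical predictor distribution with finite moments. For COZY vectors of polynomial degree $d\ge1$, the exact guarantee at almost every normal design is $\min(k,d+2)$. If the mean function is bounded on one side or Lipschitz, then IHT recovers the whole CMS at almost every normal design, whatever its dimension.

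*Key words and phrases.* Central mean subspace, coverage condition, Krylov subspace, pHd, vanishing Hessian, varying coefficients.

**1. Introduction.** Moment methods for dimension reduction are attractive because they involve no smoothing and no model for the regression of a response $Y$ on a $p\times1$ predictor $X$. Their justification is usually an inclusion, stating that certain population vectors belong to the subspace of interest. A summary plot, however, is sufficient only if the vectors span that subspace.

Cook and Li (2002) introduced the central mean subspace (CMS) and proved several such inclusions. They showed that ordinary least squares (OLS) and principal Hessian directions [pHd; Li (1992)] give vectors in the CMS. They also constructed the class of COZY vectors, which needs only a linearity condition on the predictors, and derived from it the method of iterative Hessian transformation (IHT). In their Section 4.3 they studied a model with two indices and suggested that IHT misses a direction only in specially arranged cases. How far can these inclusions be improved to equalities?

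The dimension tests of Cook and Li (2004) refer to the CMS under a coverage assumption, namely that IHT spans it. Exhaustiveness has been proved for other methods, either by using the whole regression surface [Xia, Tong, Li and Zhu (2002), Zhu and Zeng (2006)] or by assuming that each relevant direction affects a suitable conditional moment [Li, Zha and Chiaromonte (2005), Li and Wang (2007)]. At a fixed normal design, the order of moment needed to reveal a direction can be arbitrarily high; see Damian, Lee and Bruna (2025). Cornacchia, Mikulincer and Mossel (2025) showed that a random shift of the predictors removes this difficulty in single-index models. We follow their idea of perturbing the design in order to separate accidental failures from structural ones. We know of no earlier result that guarantees IHT more than one direction for a general mean function.

In Section 2 we describe the subspaces to be compared and define the *regular* normal designs, whose complement is a null set depending on the mean function. In Section 3 we show that, at a regular design, IHT finds everything that OLS and pHd find together.

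In Section 4 we show that IHT finds at least $\min(k,3)$ directions of a $k$-dimensional CMS at a regular design, and that this is best possible. Thus, for normal predictors, failure of IHT is always accidental when $k\le3$ and can be structural when $k\ge4$. We also find the exact guarantee for polynomial COZY vectors of every degree. Section 5 gives conditions on the mean function under which IHT is exhaustive at regular designs for all $k$. Section 6 treats fixed designs and some nonnormal ones. Proofs are in the Appendix.

**2. Subspaces generated by moments.** Write $f(x)=\mathrm E(Y\mid X=x)$. We hold $f$ fixed and vary the distribution of $X$, which we call the design. Throughout we assume that $f$ is measurable and that

$$\int |f(x)|\,e^{-\varepsilon\|x\|^2}\,dx<\infty\qquad\text{for every }\varepsilon>0. \tag{2.1}$$

This says only that $\mathrm Ef(X)$ exists under every nonsingular normal design. Moments that are linear in $Y$ are computed with $f(X)$ in place of $Y$.

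2.1. *Overview of IHT and COZY vectors.* When $X$ has a positive density, the CMS is the orthogonal complement $\mathcal S$ of

$$\{v:\ f(\cdot+tv)=f\text{ almost everywhere, for every real }t\}.$$

It does not depend on the density. Let $k=\dim\mathcal S$.

Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $X$, and put

$$Z=\Sigma^{-1/2}(X-\mu),\qquad \beta_{yz}=\mathrm E(YZ),\qquad \Sigma_{yzz}=\mathrm E\{Y(ZZ^T-I)\}.$$

OLS uses $\beta_{yz}$ and pHd uses the column space of $\Sigma_{yzz}$. In the scale of $X$, the IHT subspace is

$$\mathcal K=\Sigma^{-1/2}\,\mathrm{Span}\{\Sigma_{yzz}^{\,j}\beta_{yz}:\ j\ge0\}.$$

For elliptical designs, replacing $Y$ by the OLS residual does not change $\Sigma_{yzz}$, so the two versions of IHT coincide.

The *linearity condition* requires $\mathrm E(Z\mid\gamma^TZ)$ to be linear, where $\gamma$ is a basis of $\Sigma^{1/2}\mathcal S$. Under this condition, Theorem 3 of Cook and Li (2002) states that the COZY vector $\mathrm E\{(UY+V)Z\}$, when it exists, lies in $\Sigma^{1/2}\mathcal S$ for all functions $U$ and $V$ of $\gamma^TZ$. In particular $\mathcal K\subseteq\mathcal S$. The next definition collects everything that repeated use of this theorem can produce with polynomials $U$ of a given degree.

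DEFINITION 1. Let $d\ge1$. A subspace is *$d$-closed* if it contains $\mathrm E\{(UY+V)Z\}$ whenever $U$ and $V$ are polynomials in the projection of $Z$ onto that subspace and $\deg U\le d$. The *COZY subspace of degree $d$*, written $\mathcal C_d$, is $\Sigma^{-1/2}$ times the smallest $d$-closed subspace.

The smallest one exists because intersections of $d$-closed subspaces are $d$-closed.

2.2. *Normal designs.* Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite. For $X\sim N(\mu,\Sigma)$ define

$$F(\theta)=\mathrm Ef(X),\qquad g=\nabla_\mu F,\qquad H=\nabla^2_\mu F .$$

We write $\partial_a$ for differentiation with respect to $\mu$ in the direction $a$, and abbreviate $\partial_a\partial_bF$ to $F_{ab}$, and so on. A direction used as a subscript is held fixed during differentiation. Let $\mathcal M_d$ be the span of $g$ and its $\mu$-derivatives of order at most $d$. This is the subspace generated by the Hermite moments of $Y$ of orders $1,\dots,d+1$.

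PROPOSITION 1. *For normal designs the following hold.*

(i) *$F$ extends holomorphically to a complex neighborhood of each point of $\Theta$. Differentiation in the direction $(\dot\mu,\dot\Sigma)$ acts on $F$ and its derivatives as the operator*

$$\partial_{\dot\mu}+\tfrac12\mathrm{tr}(\dot\Sigma\,\nabla_\mu^2). \tag{2.2}$$

(ii) *If $v^Tg(\mu,\Sigma)=0$ for one $\Sigma$ and all $\mu$ in a nonempty open set, then $v\perp\mathcal S$.*

(iii) *$\beta_{yz}=\Sigma^{1/2}g$ and $\Sigma_{yzz}=\Sigma^{1/2}H\Sigma^{1/2}$. Moreover, $\mathcal C_d$ is the smallest subspace $\mathcal C$ that contains $\partial_{\Sigma b_1}\cdots\partial_{\Sigma b_j}g$ for all $0\le j\le d$ and $b_1,\dots,b_j\in\mathcal C$. Consequently*

$$\mathrm{Span}\{(H\Sigma)^jg:\ j\ge0\}=\mathcal K=\mathcal C_1\subseteq\mathcal C_d\subseteq\mathcal M_d\subseteq\mathcal S .$$

In particular, $\mathcal M_1=\mathrm{Span}(g,H)$ is the subspace found by OLS and pHd together.

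DEFINITION 2. A design $\theta\in\Theta$ is *regular* for $f$ if the rank of $H$ and the dimensions of $\mathcal K,\mathcal M_0,\dots,\mathcal M_p$ all attain their maxima over $\Theta$ at $\theta$.

Each of these numbers is the rank of an analytic matrix function on the connected set $\Theta$. The designs that are not regular therefore form the zero set of a nonzero analytic function. Hence *the regular designs are open, dense and of full Lebesgue measure.*

**3. Agreement of IHT with OLS and pHd.** A Krylov sequence reaches one direction in each eigenspace on which its starting vector has a nonzero projection, as is familiar from partial least squares [Helland (1990)]. So IHT falls short of $\mathcal M_1$ if a nonzero eigenvalue of $\Sigma_{yzz}$ is repeated or has an eigenvector orthogonal to $\beta_{yz}$. These coincidences would be easy to remove if $g$, $H$ and $\Sigma$ could be varied separately, but $g$ and $H$ move with the design. The next theorem shows that no mean function can sustain them.

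THEOREM 1. *Let $f$ satisfy* (2.1). *At every regular normal design, $\mathcal K=\mathcal M_1$. Equivalently, every nonzero eigenvalue of $\Sigma_{yzz}$ is simple and its eigenvector is not orthogonal to $\beta_{yz}$.*

Both parameters of the design must be allowed to vary. If $f(x)=\|x\|^2$, then $\mathcal M_1=\mathbb R^p$ at every design. Yet $\mathcal K=\{0\}$ whenever $\mu=0$, and $\dim\mathcal K\le1$ whenever $\Sigma=I$.

The theorem cannot be deduced from the differential equations (2.2) alone. If $f$ is replaced by a point mass at the origin, then $F$ is a normal density and still satisfies them, and

$$g=-F\,\Sigma^{-1}\mu,\qquad H\Sigma=F\,(\Sigma^{-1}\mu\mu^T-I). \tag{3.1}$$

Here $\dim\mathcal K\le1$ at every design, although $H$ is almost always nonsingular.

The proof shows that any persistently missed eigenvalue would have to behave like those in (3.1). Suitably normalized, it is unchanged to first order when the normal weight is made to concentrate near a certain hyperplane. An integrable function puts no mass on a hyperplane, and a maximum principle turns this into a contradiction.

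**4. The number of directions that can be guaranteed.**

4.1. *A lower bound.* OLS supplies at most one direction. It turns out that IHT is guaranteed three, and that each further polynomial degree adds one.

THEOREM 2. *Let $f$ satisfy* (2.1). *At every regular normal design and for every $d\ge1$,*

$$\mathcal C_d=\mathcal M_d\qquad\text{and}\qquad\dim\mathcal C_d\ge\min(k,d+2).$$

*In particular $\dim\mathcal K\ge\min(k,3)$, and $\mathcal K=\mathcal S$ if $k\le3$.*

Outside the normal family, higher moment tensors generally need conditions on higher conditional moments of the predictors to stay within the CMS. COZY vectors need only linearity. The equality $\mathcal C_d=\mathcal M_d$ says that this robustness costs no directions at a regular normal design.

4.2. *Regressions that attain the bound.* Consider the varying-coefficient mean function [Hastie and Tibshirani (1993)]

$$f(x)=x_1q_1(x_k)+\cdots+x_{k-1}q_{k-1}(x_k),\qquad 2\le k\le p. \tag{4.1}$$

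We take the $q_j$ to be continuously differentiable, of at most polynomial growth, linearly independent and not all constant. One choice is $q_j(t)=\cos jt$.

THEOREM 3. *The CMS of* (4.1) *has dimension $k$. Nevertheless:*

(i) *$\dim\mathcal M_d\le d+2$ at every normal design, for every $d\ge1$;*

(ii) *$\dim\mathcal K\le3$ at every nonsingular elliptical design with finite moments.*

Theorems 2 and 3 together give the exact guarantee.

COROLLARY 1. *Over all $f$ satisfying* (2.1) *with a $k$-dimensional CMS, the smallest value of $\dim\mathcal C_d$ at a regular normal design is $\min(k,d+2)$. The smallest degree $d\ge1$ that recovers the CMS of every such $f$ at almost every normal design is $\max(1,k-2)$.*

4.3. *Illustration.* A simple structural failure is

$$Y=X_1+X_2X_4+X_3X_4^2+\varepsilon,\qquad \mathrm E(\varepsilon\mid X)=0, \tag{4.2}$$

with $p=k=4$. Writing $\sigma_{ij}$ for the entries of $\Sigma$, we have

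$$F=\mu_1+\mu_2\mu_4+\sigma_{24}+\mu_3(\mu_4^2+\sigma_{44})+2\mu_4\sigma_{34}.$$

The vector $v=(\mu_4^2-\sigma_{44},\,-2\mu_4,\,1,\,0)^T$ satisfies $v^Tg=0$ and $Hv=0$. So OLS, pHd and IHT all miss it, although $v^T\nabla f=(x_4-\mu_4)^2-\sigma_{44}$ is not the zero function. Changing the design moves the missed direction but never removes it.

These functions are classical in geometry. The polynomial in (4.2) is the cubic of Perazzo (1900) with one variable set to 1. That cubic belongs to the family with which Gordan and Noether (1876) refuted Hesse's claim that a form with singular Hessian depends on fewer variables. A trigonometric function of the form (4.1) is due to Sacksteder (1960). What matters here is that linearity in $x_1,\dots,x_{k-1}$ survives averaging under every normal design.

**5. Mean functions for which IHT is exhaustive.** In (4.1) the mean function is linear along the missed directions. The next theorem shows that, under polynomial growth, something close to this is necessary.

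THEOREM 4. *Let $f$ satisfy* (2.1), *let $\theta$ be a regular normal design, and suppose that $H(\theta)v=0$.*

(i) *If $f$ is bounded below or bounded above, then $v\perp\mathcal S$.*

(ii) *If $|f(x)|\le C(1+\|x\|)^n$ for an integer $n\ge0$, then $f$ agrees almost everywhere with a function that is a polynomial of degree at most $n$ on every line parallel to $v$.*

COROLLARY 2. *Let $f$ satisfy* (2.1) *and any one of the following conditions:*

(a) *$f$ is bounded below or bounded above;*

(b) *$f$ is Lipschitz;*

(c) *$f$ is locally bounded and $f(x)=o(\|x\|)$ as $\|x\|\to\infty$;*

(d) *$f$ has at most polynomial growth, and there is no nonzero $v\in\mathcal S$ along which it is a polynomial in the sense of Theorem* 4(ii).

*Then $\mathcal K=\mathcal S$ at every regular normal design, whatever the value of $k$.*

Condition (a) covers binary responses, counts and other nonnegative responses, with no smoothness assumption. The choice $q_j(t)=\cos jt$ in (4.1) shows that $o(\|x\|)$ cannot be replaced by $O(\|x\|)$ in (c).

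**6. Fixed designs and nonnormal predictors.** The results can be read with the design fixed and the coefficients varying. Let $X\sim N(\mu,\Sigma)$ and $f(x)=f_0(a+B^Tx)$, where $B$ is $p\times k$ and $f_0$ satisfies (2.1) and has CMS $\mathbb R^k$. Let $g_0$ and $H_0$ be computed from $f_0$ at the design $(a+B^T\mu,\,B^T\Sigma B)$. Then

$$g=Bg_0,\qquad H=BH_0B^T,\qquad (H\Sigma)^jg=B(H_0B^T\Sigma B)^jg_0 .$$

The map from $(a,B)$ to this design is a submersion where $B$ has rank $k$, so it pulls null sets back to null sets. The conclusions about IHT in Theorems 1 and 2 and Corollary 2 therefore hold for almost every $(a,B)$.

They also extend to small perturbations of nonnormal designs. Let $P_0$ be an absolutely continuous design that satisfies the linearity condition for $\mathcal S$ and integrates $|f(x)|(1+\|x\|^2)$. Suppose that its mean and covariance $(\mu,\Sigma)$ are regular for $f$, and put $P_s=(1-s)P_0+sN(\mu,\Sigma)$.

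All the $P_s$ have the same standardization and satisfy the linearity condition, and $\beta_{yz}$ and $\Sigma_{yzz}$ are affine in $s$. Each minor of the matrix of IHT vectors is thus a polynomial in $s$. Hence, for all but finitely many $s\in(0,1]$, IHT finds at least as many directions under $P_s$ as under $P_1$. It then finds at least $\min(k,3)$, and all $k$ under the conditions of Corollary 2. No constant variance condition is involved.

**7. Discussion.** At almost every normal design, the coverage assumption for IHT holds if the CMS has dimension at most three, or if the mean function is bounded on one side or Lipschitz. Without such a restriction it can fail at every elliptical design, and the number of missed directions can be arbitrarily large. Under normality, adding pHd to IHT does not repair this failure, and neither does any fixed polynomial degree. Varying-coefficient regressions therefore call for particular care in interpreting an estimated dimension.

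All of our results concern population subspaces. They do not bound the sample size needed to detect a direction, and Theorem 1 does not say that IHT is as stable as pHd. For the normalized indicator of a small ball about the origin, $g$ and $H$ are close to (3.1), so the IHT vectors are nearly collinear even when $H$ is well conditioned. We also have not classified all mean functions for which IHT fails. Under polynomial growth, Theorem 4 reduces that problem to functions that are polynomial along some direction in the CMS.

## APPENDIX: PROOFS

PROOF OF PROPOSITION 1. For complex parameters near a point of $\Theta$, the normal density is holomorphic in the parameters and uniformly bounded by $Ce^{-\varepsilon\|x\|^2}$. Part (i) follows from (2.1) and the heat equation for this density.

Normal smoothing with a fixed $\Sigma$ is injective on functions satisfying (2.1), by uniqueness of the Laplace transform. In (ii), analyticity gives $F(\mu+tv,\Sigma)=F(\mu,\Sigma)$ for all $\mu$ and $t$. Injectivity then gives $f(\cdot+tv)=f$ almost everywhere.

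For (iii), first take $\theta=(0,I)$. Then $\partial^\alpha F=\mathrm E\{Y\,\mathrm{He}_\alpha(Z)\}$, where $\mathrm{He}_\alpha$ is the Hermite polynomial with multi-index $\alpha$. This gives the formulas for $\beta_{yz}$ and $\Sigma_{yzz}$. Given a subspace $\mathcal C$, rotate so that it is a coordinate subspace. For $\alpha$ supported on its coordinates, the identity $z_i\mathrm{He}_\alpha=\mathrm{He}_{\alpha+e_i}+\alpha_i\mathrm{He}_{\alpha-e_i}$ shows that

$$\mathrm E\{\mathrm{He}_\alpha(Z)YZ\}-\partial^\alpha g\in\mathcal C .$$

Also $\mathrm E(VZ)\in\mathcal C$ by independence. This proves the description of $\mathcal C_d$. For general $\theta$, apply it to $f(\mu+\Sigma^{1/2}z)$. The inclusions follow, the last because $g$ takes all its values in $\mathcal S$. □

By Proposition 1, an invertible affine change of $x$ transforms all our subspaces by the same linear map and preserves regularity. We may therefore *standardize* any one design to $(0,I)$. Below, a dot denotes a directional derivative.

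LEMMA A.1. *Let $S$ be an analytic symmetric matrix function whose rank is maximal at a given point, and let $v_0$ be a null vector there. Near that point there is an analytic field $v$, equal to $v_0$ at the point, with $Sv=0$. At each nearby point and in every direction, $v^T\dot Sv=0$, and $\dot v=0$ whenever $\dot Sv=0$.*

PROOF. Let $R$ be the range of $S$ at the given point and $P_R$ the orthogonal projection onto it. Nearby, $P_RS$ is invertible on $R$, and it has the same kernel as $S$ because the rank cannot increase. So there is a unique $v\in v_0+R$ with $Sv=0$, and it is analytic. Differentiation gives $\dot Sv+S\dot v=0$. Multiplying by $v^T$ gives the first assertion. The second holds because $\dot v\in R$ and $S$ is injective on $R$. □

For Theorem 1 we use unnormalized normal weights. For a positive definite $(p+1)\times(p+1)$ matrix $\Omega$, put

$$Q_\Omega(x)=\tfrac12\,(1,x^T)\,\Omega\,(1,x^T)^T .$$

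Then $e^{-Q_\Omega}$ is a positive constant $m(\Omega)$ times the density of a normal design $\theta(\Omega)$. The map $\Omega\mapsto\theta(\Omega)$ is analytic, open and onto $\Theta$. Call $\Omega$ regular if $\theta(\Omega)$ is regular. With $z=\Sigma^{-1/2}(x-\mu)$, define

$$A(\Omega)=m(\Omega)\,\Sigma_{yzz}=\int f(x)(zz^T-I)\,e^{-Q_\Omega(x)}\,dx, \tag{A.1}$$

and let $\dot A(D)$ be its derivative in the symmetric direction $D$.

Let $r$ be the maximal dimension of $\mathcal K$, and let $K=H\Sigma$. At a regular design there is a unique monic polynomial $\pi$ of degree $r$ with $\pi(K)g=0$. Its coefficients are analytic on the set of regular designs.

LEMMA A.2. *Suppose that $r\ge1$, that $\Omega$ is regular, and that $w$ is a unit eigenvector of $\Sigma_{yzz}$ orthogonal to $\beta_{yz}$. Then there is a unit vector $l\in\mathbb R^{p+1}$ with $w^T\dot A(ll^T)w=0$.*

PROOF. Let $\lambda$ be the eigenvalue and put $v=\Sigma^{1/2}w$, so that $Hv=\lambda\Sigma^{-1}v$. Differentiating $A=m\Sigma^{1/2}H\Sigma^{1/2}$ in any direction gives

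$$m^{-1}w^T\dot Aw=\lambda\,\dot m/m+v^T\dot Hv+\lambda\,v^T\Sigma^{-1}\dot\Sigma\Sigma^{-1}v . \tag{A.2}$$

We need a nonzero affine function $\ell$ for which this vanishes when the weight $e^{-Q}$ is perturbed to $e^{-Q+s\ell^2}$. The normalized coefficient vector of $\ell$ then serves as $l$. The right side of (A.2) is invariant under affine changes of $x$. So we standardize, and then $K=H$ and $v=w$.

Put

$$\alpha=\pi(\lambda),\qquad \pi_1(t)=\frac{\pi(t)-\pi(\lambda)}{t-\lambda},\qquad b=\pi_1(H)g .$$

Since $\pi_1$ is monic of degree $r-1$, we have $b\ne0$. Since $w\perp\mathcal K$, we have $w^Tb=0$.

Differentiate $\pi(K)g=0$ and multiply by $w^T$. The derivatives of the coefficients of $\pi$ contribute nothing, because $w\perp\mathcal K$. The derivative of $K^j$ contributes $\sum_{i<j}\lambda^iw^T\dot KK^{j-1-i}g$. As $\dot K=\dot H+H\dot\Sigma$, we obtain

$$\alpha\,w^T\dot g+w^T\dot Hb+\lambda\,w^T\dot\Sigma b=0 .$$

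Apply this with $(\dot\mu,\dot\Sigma)=(w,0)$ and with $(\dot\mu,\dot\Sigma)=(0,wb^T+bw^T)$. By (2.2),

$$\alpha\lambda+F_{wwb}=0,\qquad \alpha F_{wwb}+F_{wwbb}+\lambda\|b\|^2=0 . \tag{A.3}$$

Now take $\ell(x)=\alpha+b^Tx$. This perturbation has $\dot m/m=\alpha^2+\|b\|^2$, $\dot\mu=2\alpha b$ and $\dot\Sigma=2bb^T$. The right side of (A.2) becomes

$$\lambda(\alpha^2+\|b\|^2)+2\alpha F_{wwb}+F_{wwbb}.$$

This is $\alpha$ times the first expression in (A.3) plus the second, and so it is zero. □

PROOF OF THEOREM 1. If $r=0$, then $g$ and $H$ vanish identically. If $r=p$, there is nothing to prove. Assume $0<r<p$, and at regular designs put

$$\chi(t)=\det(tI-K)/\pi(t).$$

This is the characteristic polynomial of $\Sigma_{yzz}$ on the orthogonal complement of $\Sigma^{1/2}\mathcal K$. It suffices to prove that all its roots are zero. Suppose not. After replacing $f$ by $-f$ if necessary, $\chi$ has a positive root at some regular design.

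*Step 1: $\chi$ extends analytically to $\Theta$.* About any point of $\Theta$, take a complex ball on which $g$ and $K$ are holomorphic. The minors of order $r+1$ of $(g,\dots,K^rg)$ vanish at real points, and hence throughout the ball. Some minor $\Delta$ of order $r$ of $(g,\dots,K^{r-1}g)$ is not identically zero there.

Where $\Delta\neq0$, Cramer's rule defines $\pi$ holomorphically. It is the minimal polynomial of $g$ under $K$, so it divides $\det(tI-K)$. The quotient $\chi$ is monic and its roots are eigenvalues of $K$. Its coefficients are therefore bounded near every point of the ball.

Riemann's extension theorem says that a function holomorphic off the zero set of a nonzero holomorphic function, and locally bounded near that set, extends holomorphically across it [Gunning and Rossi (1965), Section I.C]. Thus $\chi$ has analytic coefficients on all of $\Theta$. By continuity, its roots at every design are eigenvalues of $\Sigma_{yzz}$, and so are real.

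*Step 2: a maximum.* Let $L(\Omega)$ be $m(\Omega)$ times the largest root of $\chi$ at $\theta(\Omega)$. Then $L$ is continuous, is an eigenvalue of $A$, and is positive somewhere. Choose $\varepsilon>0$ so that $L$ is positive somewhere in

$$\mathcal D=\{\Omega:\ \Omega-\varepsilon I\text{ is positive definite}\}.$$

Since $\|z\|^2=2(Q_\Omega-\min Q_\Omega)\le2Q_\Omega$, equation (A.1) gives

$$|L(\Omega)|\le\int|f|\,(1+2Q_\Omega)e^{-Q_\Omega}\,dx\le4\int|f|\,e^{-Q_\Omega/2}\,dx .$$

On $\mathcal D$ the last integrand is at most $|f(x)|e^{-\varepsilon\|x\|^2/4}$, so $L$ is bounded there.

Suppose that $\Omega_i\in\mathcal D$ and $\|\Omega_i\|\to\infty$. Every subsequence has a further subsequence along which $\Omega_i/\|\Omega_i\|$ converges to a nonzero positive semidefinite matrix. Along it, $Q_{\Omega_i}(x)\to\infty$ off the zero set of a nonzero polynomial, and so almost everywhere. Dominated convergence gives $L(\Omega_i)\to0$. This is the step that fails for a point mass.

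The factor $\det(I-\varepsilon\Omega^{-1})$ lies in $(0,1)$ on $\mathcal D$ and vanishes on its boundary. Hence $L(\Omega)\det(I-\varepsilon\Omega^{-1})$ attains a positive maximum $M$ at some $\Omega_*\in\mathcal D$. Put $\psi(\Omega)=M/\det(I-\varepsilon\Omega^{-1})$. Then $L\le\psi$ on $\mathcal D$, with equality at $\Omega_*$. At that point, for every $l\ne0$,

$$\dot\psi(ll^T)=-\psi(\Omega_*)\;l^T\{(\Omega_*-\varepsilon I)^{-1}-\Omega_*^{-1}\}\,l<0 . \tag{A.4}$$

*Step 3: a contradiction.* The point $\Omega_*$ need not be regular, so we approach it along a suitable line. Let $W$ be the eigenspace of $A(\Omega_*)$ for the eigenvalue $L(\Omega_*)$, and let $P$ be the orthogonal projection onto $W$. With derivatives taken at $\Omega_*$, define

$$J(D)=P\dot A(D)P-\dot\psi(D)P .$$

This matrix is linear in $D$, so its rank is maximal on a dense set of $D$. Choose $D$ in that set with $\Omega_*+D$ positive definite and regular. By analyticity, $\Omega_t=\Omega_*+tD$ is regular for all small $t>0$.

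Consider those roots of $\chi$ at $\theta(\Omega_t)$ that converge, as $t\to0$, to the largest root at $\theta(\Omega_*)$. Let $\bar L(t)$ be $m(\Omega_t)$ times their average, counting multiplicities. Their sum is a contour integral of $\zeta\chi'(\zeta)/\chi(\zeta)$, so $\bar L$ is analytic near $0$. For small $t$ of either sign,

$$\bar L(t)\le L(\Omega_t)\le\psi(\Omega_t),$$

with equality at $t=0$. The outer functions are smooth and must have the same derivative at $0$. Therefore

$$L(\Omega_t)=L(\Omega_*)+t\,\dot\psi(D)+O(t^2). \tag{A.5}$$

For small $t>0$, the definition of $\chi$ provides a unit vector $w_t$, orthogonal to $\beta_{yz}$ at $\theta(\Omega_t)$, with $A(\Omega_t)w_t=L(\Omega_t)w_t$. Let $l_t$ be the unit vector given by Lemma A.2. Along a sequence $t\downarrow0$ we have $w_t\to w\in W$ and $l_t\to l$. By continuity,

$$w^T\dot A(ll^T)w=0\quad\text{at }\Omega_* . \tag{A.6}$$

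Also

$$P\{A(\Omega_t)-A(\Omega_*)\}w_t=\{L(\Omega_t)-L(\Omega_*)\}Pw_t .$$

Dividing by $t$ and using (A.5) gives $J(D)w=0$. Since $J$ has maximal rank at $D$, Lemma A.1 applied to $s\mapsto J(D+sll^T)$ gives $w^TJ(ll^T)w=0$. With (A.6) this says that $\dot\psi(ll^T)=0$, contrary to (A.4). □

The next lemma describes the null vectors of $H$. It is classical that a gradient map of constant rank has flat fibers [Hartman and Nirenberg (1959)], and $H^+T_v$ below corresponds to the splitting tensor of hypersurface theory [see Dajczer and Gromoll (1990)]. Here the fibers extend in the covariance parameter as well. We write $H^+$ for the Moore–Penrose inverse.

LEMMA A.3. *Let $\theta_0=(\mu_0,\Sigma_0)$ be regular and let $H(\theta_0)v_0=0$. Let $v$ be the null field of $H$ given by Lemma* A.1, *and put $T_v=\partial_vH$.*

(i) *Near $\theta_0$, the range of $T_v$ lies in that of $H$,*

$$\partial_av+H^+T_va\in\ker H\ \text{ for all }a,\qquad\text{and}\qquad T_vH^+T_v=0 .$$

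(ii) *For all $t\in\mathbb R$ and $a\in\mathbb R^p$ such that the covariance matrix below is positive definite,*

$$F(\mu_0+tv_0,\ \Sigma_0+v_0a^T+av_0^T)=F(\theta_0)+t\,v_0^Tg(\theta_0).$$

PROOF. Lemma A.1 gives $v^T\dot Hv=0$ in every direction of $\Theta$. By (2.2), near $\theta_0$,

$$F_{vva}=0,\qquad F_{vvab}=0\qquad\text{for all }a,b. \tag{A.7}$$

Differentiating $Hv=0$ gives $T_va+H\partial_av=0$, which proves the first two assertions of (i). As $T_v$ is symmetric, it also vanishes on $\ker H$. Now differentiate the first identity in (A.7) in the direction $b$, allowing the field $v$ to vary. The result is $F_{vvab}+2a^TT_v\partial_bv=0$. By the second identity, $a^TT_vH^+T_vb=0$.

For (ii), consider the vector field $(\dot\mu,\dot\Sigma)=(tv,\,va^T+av^T)$ near $\theta_0$. For every $b$ we have $b^T\dot Hv=tF_{vvb}+F_{vvab}=0$. By Lemma A.1, $v$ is constant along integral curves. The integral curve through $\theta_0$ is therefore the straight line with direction $(tv_0,\,v_0a^T+av_0^T)$.

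Near $\theta_0$ on this line, the derivative of $F_{v_0}$ is $tF_{v_0v_0}+F_{v_0v_0a}=0$. The derivative of $F$ is then $tF_{v_0}+F_{v_0a}=t\,v_0^Tg(\theta_0)$. Since $\Theta$ is convex and $F$ is analytic, this persists on the whole intersection of the line with $\Theta$. □

PROOF OF THEOREM 2. Standardize the regular design to $(0,I)$. Hold $\Sigma=I$ fixed, and let $\mu$ range over a small ball $\mathcal B$ about $0$ on which the design is regular.

*Step 1: if $\dim\mathcal M_1\le2$, then $\mathcal M_1=\mathcal S$.* Assume $\dim\mathcal M_1\le2$. We claim that $T_v=0$ on $\mathcal B$ for every null field $v$ of Lemma A.3.

Otherwise $T_v\neq0$ on a smaller ball. There the range of $T_v$ is a nonzero subspace of the range of $H$ on which the bilinear form $H^+$ vanishes. This form is nondegenerate on the range of $H$, which has dimension at most 2. Hence $H$ has rank 2, its range equals $\mathcal M_1$ and contains $g$, and the range of $T_v$ is an isotropic line.

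It follows that $g^Tv=0$ on the smaller ball. Differentiating and using Lemma A.3(i) gives $g^TH^+T_v=0$. In a nondegenerate plane an isotropic line is its own orthogonal complement. So $g$ lies on that line, and $g^TH^+g=0$. Regularity gives $g\ne0$, since otherwise $g$ and $H$ would vanish identically. Consequently

$$g^\perp=\ker H\oplus\mathrm{Span}(H^+g),$$

and $a^THb=0$ for all $a,b\perp g$.

The level hypersurfaces of $F$ in this ball thus have zero second fundamental form, and are locally hyperplanes. By analyticity, $F$ is constant on the entire hyperplane through $\mu$ orthogonal to $g(\mu)$. Two such hyperplanes carrying different values of $F$ are disjoint, and hence parallel. Points at which $F$ differs from $F(\mu)$ are dense near $\mu$, so the direction of $g$ is locally constant. This forces $\operatorname{rank}H\le1$, a contradiction that proves the claim.

Since $(\partial_aH)v=T_va=0$, Lemma A.1 shows that each null field is constant on $\mathcal B$. If $v_0\perp\mathcal M_1$ at $\mu=0$, then $v_0^Tg$ vanishes at $0$ and has gradient $Hv_0=0$ on $\mathcal B$. Proposition 1(ii) gives $v_0\perp\mathcal S$. Thus $\mathcal M_1=\mathcal S$, and in all cases $\dim\mathcal M_1\ge\min(k,3)$.

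*Step 2: higher degrees.* Suppose that $\mathcal M_{j+1}=\mathcal M_j$ at $\mu=0$ for some $j<p$. By regularity this holds on $\mathcal B$, with constant dimension. The derivatives of a local basis of $\mathcal M_j$ then lie in $\mathcal M_j$, so this subspace does not depend on $\mu\in\mathcal B$. It contains $g(\mu)$, and so equals $\mathcal S$ by Proposition 1(ii). Hence the dimensions of $\mathcal M_1,\mathcal M_2,\dots$ increase strictly until they reach $k$. With Step 1, this gives $\dim\mathcal M_d\ge\min(k,d+2)$.

*Step 3: $\mathcal C_d=\mathcal M_d$.* Let $R$ be the range of $H$ at $\mu=0$. By Theorem 1, $R\subseteq\mathcal K\subseteq\mathcal C_d$. The map $\mu\mapsto g(\mu)$ has constant rank $\dim R$ near $0$, and its restriction to $R$ is an immersion at $0$. By the constant rank theorem, $g=g\circ\rho$ near $0$ for a smooth map $\rho$ into $R$ with $\rho(0)=0$.

The chain rule expresses each derivative of $g$ at $0$ of order at most $d$ as a linear combination of derivatives of order at most $d$ along $R$. These lie in $\mathcal C_d$ by Proposition 1(iii). So $\mathcal M_d\subseteq\mathcal C_d$. □

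PROOF OF THEOREM 3. We have

$$v^T\nabla f=\sum_{j<k}v_jq_j(x_k)+v_k\sum_{j<k}x_jq_j'(x_k).$$

By the assumptions on the $q_j$, this vanishes identically if and only if $v_1=\dots=v_k=0$. So $\dim\mathcal S=k$.

(i) Let $\bar q_j(t)$ be the mean of $q_j$ under $N(t,\sigma_{kk})$. Conditioning on $X_k$ gives

$$F=\sum_{j<k}\{\mu_j\bar q_j(\mu_k)+\sigma_{jk}\bar q_j'(\mu_k)\}.$$

Put $\bar q=(\bar q_1,\dots,\bar q_{k-1},0,\dots,0)^T$. Then $g-\bar q(\mu_k)$ is always a multiple of the coordinate vector $e_k$. Hence $\mathcal M_d$ lies in the span of the $d+2$ vectors $e_k,\bar q(\mu_k),\dots,\bar q^{(d)}(\mu_k)$.

(ii) The standardized predictor is spherical. Rotate it so that $X_k$ is an affine function of its first coordinate, and write $Z=(Z_1,W^T)^T$. Then $f(X)=a_0(Z_1)+a(Z_1)^TW$ for a scalar function $a_0$ and a vector function $a$. Given $Z_1$, the odd moments of $W$ vanish and $\mathrm E(WW^T\mid Z_1)=s(Z_1)I$ for a scalar function $s$. Put $b_0=\mathrm E\{s(Z_1)a(Z_1)\}$ and $b_1=\mathrm E\{Z_1s(Z_1)a(Z_1)\}$. For some scalars $c_0,c_1,c_2$,

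$$\beta_{yz}=\begin{pmatrix}c_0\\ b_0\end{pmatrix},\qquad \Sigma_{yzz}=\begin{pmatrix}c_1&b_1^T\\ b_1&c_2I\end{pmatrix}.$$

The span of $e_1$, $(0,b_0^T)^T$ and $(0,b_1^T)^T$ contains $\beta_{yz}$ and is invariant under $\Sigma_{yzz}$. □

PROOF OF THEOREM 4. We may assume $v\ne0$. Standardize, rotate and rescale $v$ so that $\theta=(0,I)$ and $v=e_1$. In case (i) we may also assume that $f\ge0$, and we set $n=0$. Write $x=(x_1,u)$, let $\phi$ be the standard normal density on $\mathbb R^{p-1}$, and put

$$h(x_1,u)=\phi(u)\,\mathrm Ef(x_1+G,u),\qquad G\sim N(0,1).$$

Consider the design in which $u$ is standard normal and $X_1=t+b^Tu+G$, with $G$ independent of $u$. It has the form required in Lemma A.3(ii). So there are constants $c_0$ and $c_1$ with

$$\int h(t+b^Tu,u)\,du=c_0+c_1t\qquad\text{for all }t\in\mathbb R,\ b\in\mathbb R^{p-1}. \tag{A.8}$$

In case (i) the left side is nonnegative, so $c_1=0$. In both cases $h$ is a tempered distribution, and

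$$\int|h(t+b^Tu,u)|\,du\le C'(1+|t|+\|b\|)^n. \tag{A.9}$$

We now use the Fourier slice argument for the Radon transform. Let $\eta(\omega,\xi)$ be smooth with compact support in $\{\omega\neq0\}\subset\mathbb R\times\mathbb R^{p-1}$, and set

$$\Psi(t,b)=\int\eta(\omega,-\omega b)\,|\omega|^{p-1}e^{i\omega t}\,d\omega .$$

This function is rapidly decreasing in $t$ and compactly supported in $b$, and $\int\Psi\,dt=\int t\Psi\,dt=0$. The substitution $\xi=-\omega b$ gives

$$\int\Psi(x_1-b^Tu,b)\,db=\iint\eta(\omega,\xi)\,e^{i(\omega x_1+\xi^Tu)}\,d\omega\,d\xi=:\check\eta(x_1,u).$$

Multiply (A.8) by $\Psi$ and integrate over $(t,b)$. Fubini's theorem applies by (A.9), and gives $\int h\check\eta=0$. Thus the Fourier transform of $h$ is supported in $\{\omega=0\}$.

Let $\zeta(u)$ be smooth with compact support. The function $x_1\mapsto\int h(x_1,u)\zeta(u)\,du$ has Fourier transform supported at the origin, so it is a polynomial. By (A.9) its degree is at most $n$. It is also the normal smoothing of

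$$x_1\mapsto\int f(x_1,u)\phi(u)\zeta(u)\,du .$$

Normal smoothing is injective and maps the polynomials of degree at most $n$ onto themselves. So this last function is almost everywhere such a polynomial. Since $\phi\zeta$ is an arbitrary test function, $\partial^{n+1}f/\partial x_1^{n+1}=0$ in the sense of distributions. This proves both parts. □

PROOF OF COROLLARY 2. Let $v\perp\mathcal K$. We must show that $v\perp\mathcal S$. Theorem 1 gives $Hv=0$ and $v^Tg=0$. Under (a), apply Theorem 4(i). In the other cases Theorem 4(ii) applies.

Under (b) or (c), it gives $f(u+tv)=f_0(u)+tf_1(u)$ for almost every $u\perp v$ and $t$. Under (c), the growth condition forces $f_1=0$. Under (b), the representation holds everywhere by continuity, and $f(u+tv)-f(u'+tv)$ is bounded in $t$. So $f_1$ is constant, and the constant equals $v^Tg=0$.

Under (d), $f$ is constant along $\mathcal S^\perp$, so it is also a polynomial along the projection of $v$ onto $\mathcal S$. That projection must therefore be zero. □
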